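# Optimal Sensitivity Analysis for Inverse Probability Weighting Estimators under Rosenbaum's Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The percentile bootstrap of Zhao, Small and Bhattacharya gives a sensitivity analysis for inverse probability weighting that needs no outcome model, but it replaces Rosenbaum's sensitivity model by a marginal one. We determine the best such analysis under Rosenbaum's model itself. Its limit is not the partially identified region. If a covariate is continuous and the outcome is not conditionally two-valued, any interval that converges to that region has worst-case coverage tending to zero, even when the propensity score is known. The smallest attainable limit is a larger region, which we find exactly through a quadratic program. It is at most twice as long, and the factor two cannot be improved. The percentile bootstrap of the quadratic program is uniformly valid for discrete and continuous outcomes and attains this limit. An augmented version is valid for every outcome model and is optimal at the $n^{-1/2}$ scale when that model is accurate. We also find the smallest attainable limit for the average treatment effect.

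## 1. Introduction

Causal conclusions from observational data usually assume that every confounder has been measured. Since Cornfield et al. (1959), doubts about this assumption have been met with a sensitivity analysis. In the model of Rosenbaum (1987, 2002), two subjects with the same measured covariates may differ in their odds of treatment by a factor of at most $\Gamma$. Rosenbaum's inference is built on exactly matched samples, and his confidence intervals typically assume a constant effect.

Zhao, Small and Bhattacharya (2019), henceforth ZSB, removed both restrictions by bootstrapping the extremes of an inverse probability weighting (IPW) estimator. Their interval requires no model for the outcome. To obtain it they moved to the marginal sensitivity model of Tan (2006), with parameter $\Lambda$. That model contains Rosenbaum's when $\Lambda=\Gamma$, but it then permits odds ratios of $\Gamma^2$ between subjects, so the interval can be much too long.

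Yadlowsky et al. (2022) found the partially identified region of a mean under Rosenbaum's model. Their confidence intervals converge to it, but coverage depends on accurate estimates of several outcome regressions. Under the marginal model this dependence can be avoided: the bounds of Dorn and Guo (2023) and Dorn, Guo and Kallus (2025) are sharp when the outcome model is right and conservative when it is wrong.

This leaves open the question that motivated ZSB. *How short can an interval be if it must be valid under Rosenbaum's model whatever the distribution of the outcome?* We answer it as follows.

1. **The identified region is unattainable.** With a continuous covariate, every valid interval must also cover each point of a larger region, which we call the *honest region* (Theorem 2). This holds at every sample size and for every method.
2. **The honest region is explicit.** Its endpoints are values of a quadratic program (Theorem 1). It equals the identified region only for conditionally two-valued outcomes, and it is at most twice as long (Proposition 1).
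3. **The percentile bootstrap attains it.** One replaces the linear fractional program of ZSB by the quadratic program (Theorem 3). No density or margin condition is needed.
4. **An augmented version is optimal.** It is valid for any outcome model. When that model is accurate, no uniformly valid confidence limit is better at the $n^{-1/2}$ scale (Theorem 4).

For example, take a uniform outcome and $\log\Gamma=0.5$. The honest region is less than 8% longer than the identified region. It is 45% shorter than the limit of the ZSB and Dorn–Guo intervals at $\Lambda=\Gamma$.

Sections 2 and 3 set up the missing data problem, and Section 4 gives the main results. Section 5 treats the average treatment effect. Related work is discussed in Section 6 and examples are given in Section 7. All proofs are in the Appendix.

## 2. The Missing Data Problem: Setting and Notation

Let $(A_i,X_i,Y_i)$, $i=1,\dots,n$, be i.i.d. from a law $F$. Here $A\in\{0,1\}$ indicates response, $X\in\mathbb R^d$, and the outcome is bounded and scaled so that $Y\in[0,1]$. We observe $T_i=(A_i,X_i,A_iY_i)$, whose law is denoted by $O$. The estimand is $\mu=E[Y]$.

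Assume that $e(x)=\Pr(A=1\mid X=x)$ lies in $(0,1)$. Let $P_x$ be the law of $Y$ given $X=x,A=1$, and let $Q_x$ be its unobserved law given $X=x,A=0$. We write $Pf=\int f\,dP$, so that $Py$ is the mean of $P$. With $m(x)=P_xy$,

$$
\mu=\mu_{\rm MAR}+E\big[(1-e(X))(Q_Xy-P_Xy)\big],\qquad \mu_{\rm MAR}=E[m(X)]. \tag{1}
$$

The second term vanishes if the data are missing at random (MAR). The first is estimated by the stabilized IPW estimator

$$
\hat\mu_{\rm SIPW}=\frac{\sum_i A_iY_i/\hat e(X_i)}{\sum_i A_i/\hat e(X_i)}.
$$

We mostly discuss upper limits. Lower limits follow by replacing $Y$ with $1-Y$, and $\check P$ denotes the law of $1-Y$ under $P$.

## 3. Sensitivity Models

Fix $\Gamma>1$ throughout.

**Definition 1 (Rosenbaum's model).** A law $F$ satisfies $\mathcal R(\Gamma)$ if, for each $x$, the odds of $\Pr(A=1\mid X=x,Y=y)$ vary with $y$ by a factor of at most $\Gamma$.

By Bayes' rule, this says that $dQ_x=w\,dP_x/P_xw$ for a function $w=w(x,\cdot)$ with values in $[1,\Gamma]$. The largest bias at one covariate value is therefore

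$$
b(P)=\sup_{1\le w\le\Gamma}\frac{P(wy)}{Pw}-Py=\theta(P)-Py .
$$

Here $\theta(P)$ is the expectile (Newey and Powell, 1987) solving $\Gamma P(y-\theta)_+=P(\theta-y)_+$. The supremum is attained by taking $w=\Gamma$ above $\theta(P)$ and $w=1$ elsewhere.

By (1), the *identified region* is $[\mu^-,\mu^+]$, where

$$
\mu^+=\mu_{\rm MAR}+E[(1-e(X))\,b(P_X)],\qquad \mu^-=\mu_{\rm MAR}-E[(1-e(X))\,b(\check P_X)]. \tag{2}
$$

This is due to Yadlowsky et al. (2022); see Aronow and Lee (2013) for the case without covariates.

The *marginal sensitivity model* instead requires $1/\Lambda\le dQ_x/dP_x\le\Lambda$. Its largest bias is

$$
m_\Lambda(P)=(\Lambda-1)\min_\theta P\big[(y-\theta)_++(\theta-y)_+/\Lambda\big]
$$

(Dorn and Guo, 2023; Dorn, Guo and Kallus, 2025). The inclusions between the two models proved by ZSB give $m_{\sqrt\Gamma}\le b\le m_\Gamma$.

## 4. Confidence Interval for the Mean Response

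### 4.1. Honest confidence limits

Our procedures use a logistic propensity score, as ZSB do. Fix $K<\infty$. Let $\mathcal M$ be the class of laws satisfying $\mathcal R(\Gamma)$ and

$$
\|X\|\le K,\qquad E[XX']\succeq I/K,\qquad \operatorname{logit}e(x)=\beta_0'x,\qquad \|\beta_0\|\le K .
$$

The outcome laws $P_x$ are unrestricted.

**Definition 2.** An upper limit $U_n$ is *honest* at level $\alpha\in(0,1)$ if
$$\liminf_{n\to\infty}\ \inf_{F\in\mathcal M}\Pr{}_F(\mu\le U_n)\ge1-\alpha.$$

Upper and lower limits at level $\alpha/2$ together form a $(1-\alpha)$ confidence interval.

### 4.2. The worst-case bias: quadratic programming

IPW estimates expectations of transformed outcomes. We therefore ask which functions have an expectation that always bounds the bias. Let $\mathcal K$ be the convex set of bounded Borel functions $r:[0,1]\to[0,\infty)$ such that

$$
r(h)+\sqrt\Gamma\,r(l)\ \ge\ \sqrt{(\Gamma-1)(h-l)}\qquad\text{for all }h>l. \tag{3}
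$$

**Lemma 1.** *A bounded Borel function $g$ satisfies $Pg\ge b(P)$ for every law $P$ if and only if $g=r^2$ for some $r\in\mathcal K$.*

For a finite measure $P$ on $[0,1]$, the best such bound is the value of a quadratic program:

$$
B(P)=\inf_{r\in\mathcal K}Pr^2. \tag{4}
$$

**Theorem 1.** *The function $B$ is the least concave majorant of $b$. That is, for every law $P$,*

$$
B(P)=\sup\Big\{\sum_k\pi_k\,b(P_k):\ P=\sum_k\pi_kP_k\Big\},
$$

*where the supremum is over finite mixtures.*

**Proposition 1.** *For every law $P$ on $[0,1]$:*

1. $b(P)\le B(P)\le m_\Gamma(P)\le2b(P)$. *For every $\Gamma>1$, the supremum of $B/b$ over nondegenerate laws is $2$.*
2. $B(P)=b(P)$ *if and only if $P$ has at most two support points.*
3. *For any $\theta$, put $Z=(y-\theta)_++(\theta-y)_+/\sqrt\Gamma$. Then*

$$
B(P)\le(\sqrt\Gamma-1)\,\frac{PZ+\sqrt{PZ^2}}2 . \tag{5}
$$

Since $m_{\sqrt\Gamma}(P)=(\sqrt\Gamma-1)\min_\theta PZ$, inequality (5) shows that $B$ is close to the marginal bound at $\Lambda=\sqrt\Gamma$ whenever the $L_1$ and $L_2$ norms of $Z$ are close at the minimizing $\theta$.

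**Definition 3.** The *honest region* $[\bar\mu^-,\bar\mu^+]$ is obtained from (2) by replacing $b$ with $B$.

### 4.3. What every valid interval must contain

The next theorem does not assume a logistic model. The interval may even use the true law of $(A,X)$.

**Theorem 2.** *Fix $n$ and a law for $(A,X)$. Let $[L,U]$ be any interval, possibly one-sided, that covers $\mu$ with probability at least $1-\alpha$ under every $F$ that has this marginal and satisfies $\mathcal R(\Gamma)$. If the law of $X$ is nonatomic, then for every observed-data law $O$ with this marginal,*

$$
\Pr{}_O(L\le t\le U)\ge1-\alpha\qquad\text{for all }t\in[\bar\mu^-,\bar\mu^+].
$$

*More generally, suppose the covariate space has a finite partition with cell probabilities $p_j$, and put $c=\sum_jp_j^2$. Then for the same $t$ and every $\varepsilon>0$,*

$$
\Pr{}_O(L-\varepsilon\le t\le U+\varepsilon)\ge1-\alpha-\frac{n^2c}2-\frac c{4\varepsilon^2}. \tag{6}
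$$

Inequality (6) covers discrete covariates. For $n=1000$ and thirty independent fair binary covariates, $n^2c/2<0.0005$.

**Corollary 1.** *Fix a law for $(A,X)$ with $X$ nonatomic.*

1. *Suppose $U_n\to\mu^+$ in probability at a single law $O$ for which $P_X$ has more than two support points with positive probability. Then the worst-case coverage of $U_n$ under $\mathcal R(\Gamma)$ tends to zero.*
2. *Suppose only that $\liminf_n\Pr_F(\mu\le U_n)\ge1-\alpha$ for each $F$ satisfying $\mathcal R(\Gamma)$. Then $U_n$ fails to converge in probability to $\mu^+$ on a set of observed-data laws that is open and dense in total variation.*

Part 2 uses the pointwise notion of coverage adopted by ZSB. The obstruction therefore does not come only from asking for uniformity.

**Remark 1.** Imagine a further covariate $V$ that predicts the outcome but not the response indicator. Because $b$ is not concave, imposing Rosenbaum's model given $(X,V)$ can allow more bias than imposing it given $X$. No sample can rule out that such a $V$ is a function of $X$. This is the idea behind Theorem 2.

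### 4.4. The percentile bootstrap

The program (4) is strongly convex, which makes $B$ smooth. Let

$$
d(P,Q)=\int\frac{(dP-dQ)^2}{dP+dQ}\ \le\ 2\int(\sqrt{dP}-\sqrt{dQ})^2 .
$$

Let $\mathcal K_0$ consist of those $r\in\mathcal K$ that are bounded by $\sqrt{\Gamma-1}$ and are the maximum of a nondecreasing and a nonincreasing function.

**Lemma 2.** *For every finite measure $P$, the infimum in (4) is attained at some $r_P\in\mathcal K_0$, and*

$$
Ps^2-Pr_P^2\ge P(s-r_P)^2\qquad\text{for all }s\in\mathcal K. \tag{7}
$$

*For laws $P,Q$ and any minimizers $r_P,r_Q$ bounded by $\sqrt{\Gamma-1}$,*

$$
P(r_Q-r_P)^2\le Pr_Q^2-B(P)\le4(\Gamma-1)\,d(P,Q). \tag{8}
$$

Choose a finite partition $\mathcal S$ of the covariate space; a single stratum is allowed. Let $\hat\beta$ be the logistic maximum likelihood estimate. In each stratum $S$, with one variable $r_i\ge0$ per respondent, solve

$$
\begin{aligned}
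\text{minimize}\quad&\frac1n\sum_{i:A_i=1,\,X_i\in S}\exp(-\hat\beta'X_i)\,r_i^2\\
\text{subject to}\quad&r_i+\sqrt\Gamma\,r_j\ge\sqrt{(\Gamma-1)(Y_i-Y_j)}\quad\text{whenever }Y_i>Y_j .
\end{aligned} \tag{9}
$$

Add the optimal values to $\hat\mu_{\rm SIPW}$. Recompute this sum, including $\hat\beta$, in bootstrap resamples, and let $U_n$ be its $(1-\alpha)$ bootstrap quantile.

The population counterpart is

$$
\mu^+_{\mathcal S}=\mu_{\rm MAR}+\sum_{S\in\mathcal S}B(M_S),\qquad M_S=E[(1-e(X))1_S(X)P_X].
$$

We have $\mu^+_{\mathcal S}\ge\bar\mu^+\ge\mu$, because the minimizer for $M_S$ is feasible for every $P_x$. Write $z_\alpha=\Phi^{-1}(1-\alpha)$.

**Theorem 3 (Validity of the percentile bootstrap).** *There are uniformly bounded functions $\iota_F$, with mean zero and variance $\sigma_F^2$, such that uniformly over $F\in\mathcal M$,*

$$
U_n=\mu^+_{\mathcal S}+\frac1n\sum_{i=1}^n\iota_F(T_i)+\frac{z_\alpha\sigma_F}{\sqrt n}+o_P(n^{-1/2}). \tag{10}
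$$

*Consequently:*

1. *$U_n+\varepsilon_n/\sqrt n$ is honest for some deterministic $\varepsilon_n\to0$. The added term is unnecessary on any subclass where $\sigma_F$ is bounded away from zero.*
2. *Take nested finite partitions that generate the Borel sets, and refine them slowly enough as $n$ grows. The resulting upper limit is honest and converges in probability to $\bar\mu^+$ under every $F\in\mathcal M$.*

Theorems 2 and 3 show that, for nonatomic $X$, the honest region is exactly the smallest limit of a uniformly valid interval.

**Remark 2.** Rounding outcomes up to a grid of mesh $\varepsilon$ changes $B$ by at most $\varepsilon$ (Appendix A.2). The rounded program has $1/\varepsilon+1$ variables whatever the sample size.

### 4.5. Augmented inverse probability weighting

An outcome model can replace the strata. Set aside $n_0=o(n)$ observations and fit laws $\hat P_x$ by any method. Put

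$$
\hat r(x,\cdot)=r_{\hat P_x},\qquad \hat m(x)=\hat P_xy,\qquad \hat\nu(x)=B(\hat P_x).
$$

Appendix A.4 provides a jointly measurable version of $\hat r$. On the remaining observations, fit the logistic model $\hat e$ and average

$$
\hat m(X)+(1-\hat e(X))\hat\nu(X)+\frac A{\hat e(X)}\Big\{Y-\hat m(X)+(1-\hat e(X))\big(\hat r(X,Y)^2-\hat\nu(X)\big)\Big\}. \tag{11}
$$

This is the estimator of Robins, Rotnitzky and Zhao (1994) applied to a transformed outcome. Let $U_n^{\rm aug}$ be its $(1-\alpha)$ bootstrap quantile, refitting only $\hat e$.

Let $r$ and $\nu$ be the true counterparts of $\hat r$ and $\hat\nu$, and put $J=E[e(1-e)XX']$. Let $\sigma^2$ be the variance of $\iota=\iota_X+A\iota_Y+(A-e)X'\eta$, where

$$
\iota_X=m+(1-e)\nu-\bar\mu^+,\qquad \iota_Y=\frac{Y-m+(1-e)(r^2-\nu)}e,\qquad \eta=-J^{-1}E[e(1-e)\nu X].
$$

**Theorem 4 (Optimality).**

1. *There is a sequence $\varepsilon_n\to0$ such that $U^{\rm aug}_n+\varepsilon_n/\sqrt n$ is honest for every fitting method.*
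2. *If $F\in\mathcal M$ and $E_X\,d(\hat P_X,P_X)=o_P(n^{-1/2})$, then $\sqrt n(U_n^{\rm aug}-\bar\mu^+)$ converges in law to $N(z_\alpha\sigma,\sigma^2)$.*
3. *Let $F\in\mathcal M$ have nonatomic $X$ and $\sigma>0$, and let the constraints on $\beta_0$ and $E[XX']$ hold strictly. Every honest upper limit $U_n'$ satisfies*

$$
\limsup_{n\to\infty}\Pr{}_F\big\{\sqrt n(U_n'-\bar\mu^+)\le s\big\}\le\Phi(s/\sigma-z_\alpha)\qquad\text{for all }s\ge0 .
$$

The limit in part 2 attains the bound in part 3 for every $s$. Its rate condition holds when the root mean square Hellinger error is $o_P(n^{-1/4})$. That condition affects the length of the interval and is not needed for coverage.

## 5. Confidence Interval for the Average Treatment Effect

Now let $A$ be a treatment, let $Y=Y(A)$ with $Y(0),Y(1)\in[0,1]$, and let $\Delta=E[Y(1)-Y(0)]$. Effects may be heterogeneous. Write $P_{a,x}$ for the law of $Y$ given $A=a,X=x$, and put $\Delta_0=E[P_{1,X}y-P_{0,X}y]$.

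Rosenbaum's model has two versions here:

- The *armwise* version, stated by ZSB, imposes Definition 1 on each potential outcome separately.
- The *common-confounder* version, which is Rosenbaum's original one, requires the odds of $\Pr(A=1\mid X,Y(0),Y(1))$ to vary by a factor of at most $\Gamma$ given $X$.

For the second version, let $C(P_1,P_0;e)$ be the infimum of $P_1g_1+P_0g_0$ over bounded Borel $g_1,g_0\ge0$ such that, for all $h_1,l_1,h_0,l_0\in[0,1]$,

$$
\begin{aligned}
&g_1(h_1)+\Gamma g_1(l_1)+\Gamma g_0(h_0)+g_0(l_0)+2\sqrt{\Gamma\{g_1(h_1)+g_0(h_0)\}\{g_1(l_1)+g_0(l_0)\}}\\
&\qquad\ge(\Gamma-1)\{(1-e)(h_1-l_1)+e(h_0-l_0)\}.
\end{aligned} \tag{12}
$$

This is a second-order cone program. Define

$$
\begin{aligned}
\bar\Delta^+_{\rm arm}&=\Delta_0+E\big[(1-e(X))B(P_{1,X})+e(X)B(\check P_{0,X})\big],\\
\bar\Delta^+_{\rm com}&=\Delta_0+E\big[C(P_{1,X},P_{0,X};e(X))\big].
\end{aligned}
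$$

**Theorem 5.** *Let $\bar\Delta^+$ be the bound for the version under consideration.*

1. *Fix $n$ and a law for $(A,X)$ with $X$ nonatomic. If $\Pr_F(\Delta\le U)\ge1-\alpha$ throughout the model, then $\Pr_O(\bar\Delta^+\le U)\ge1-\alpha$ for every observed-data law with this marginal.*
2. *In the armwise version, Theorem 3 holds for the upper estimate of $E[Y(1)]$ minus the lower estimate of $E[Y(0)]$. The limit under refinement is $\bar\Delta^+_{\rm arm}$.*
3. *In the common-confounder version, there is an upper limit that is honest for every pilot outcome model. It converges to $\bar\Delta^+_{\rm com}$ whenever that model is consistent in average total variation.*

## 6. Discussion

### 6.1. Related work

Yadlowsky et al. (2022) is the closest work on Rosenbaum's model. Corollary 1 does not contradict their coverage theorem, which assumes convergence rates for outcome regressions. It shows that some assumption of that kind is necessary for any interval with their limit.

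Bounding a sensitivity problem by the mean of a transformed outcome is the approach of Dorn and Guo (2023) and Dorn, Guo and Kallus (2025). The latter remark that it extends to Rosenbaum's model. Lemma 1 and Theorem 1 show that it then yields $B$ at best, and not $b$. Learning a dual feasible function on a separate sample, as in Section 4.5, follows Ji, Lei and Spector (2023).

The proof of Theorem 2 hides random labels in fine covariate cells. This device appears in Robins and Ritov (1997), Barber (2020) and Lee and Barber (2021); see also Donoho (1988) on one-sided inference. Describing a concave majorant by splitting a distribution is familiar from Kamenica and Gentzkow (2011). To our knowledge, the constraints (3) and (12), the honest region, its smoothness and the resulting optimal procedures are new.

### 6.2. Comparison with the marginal sensitivity model

The function $m_\Lambda$ is a minimum of linear functionals, so it is already concave. This is why validity and sharpness are compatible under the marginal model. On the other hand, $m_\Lambda$ has kinks where the relevant quantile is not unique, whereas (8) holds for all laws.

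### 6.3. Limitations

Our procedures assume bounded outcomes and a correct logistic propensity score. Unlike the parametric model of ZSB, they do not absorb propensity misspecification into the sensitivity parameter. For a common confounder we find the optimal limit but do not prove optimality at the $n^{-1/2}$ scale. We have not studied finite-sample performance.

## 7. Numerical Examples

These are population calculations. Multiplying a bias by $\Pr(A=0)$ gives the distance from $\mu_{\rm MAR}$ to the upper endpoint.

### 7.1. A uniform outcome

Let $P_x$ be uniform on $[0,1]$, and put $\gamma=\log\Gamma$. Then $b=\frac12\tanh(\gamma/4)$ and $m_\Gamma=\frac12\tanh(\gamma/2)$. With $\theta=\sqrt\Gamma/(1+\sqrt\Gamma)$, the variable $Z$ in (5) is uniform on $[0,1/(1+\sqrt\Gamma)]$. Hence, for every $\Gamma$,

$$
b<B\le\Big(\frac12+\frac1{\sqrt3}\Big)b<1.078\,b .
$$

| $\Gamma$ | Identified, $b$ | Honest, $B$ | Marginal at $\Lambda=\Gamma$, $m_\Gamma$ |
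|---|---|---|---|
| $\exp(0.5)$ | 0.0622 | $\le0.0670$ | 0.1225 |
| $\exp(1)$ | 0.1225 | $\le0.1320$ | 0.2311 |
| $\exp(2)$ | 0.2311 | $\le0.2490$ | 0.3808 |

The last column is the sharp marginal bound, so the ZSB bound at $\Lambda=\Gamma$ is at least as large.

### 7.2. A three-level outcome

Let $\Gamma=4$, and let $P$ put masses $0.20,0.75,0.05$ on $0,\frac12,1$. Then $b=0.075$, $B=0.11625$ and $m_\Gamma=0.15$.

To verify $B$, note that $r=\sqrt{3/2}\,(0.425,\,0.15,\,0.7)$ satisfies (3) and has $Pr^2=0.11625$. The same value is reached by splitting $P$ into the measures $(0,\frac7{15},\frac1{20})$ and $(\frac15,\frac{17}{60},0)$. A valid interval must therefore allow 55% more upward bias than the identified region does.

## Appendix A. Proofs

### A.1. Proof of Lemma 1

Write $w=1+(\Gamma-1)u$ with $0\le u\le1$, and put $p=Pu$. If $p\in\{0,1\}$ the bias is zero. Otherwise, define laws $dH=u\,dP/p$ and $dL=(1-u)\,dP/(1-p)$. Then $P=pH+(1-p)L$. The tilted law is $qH+(1-q)L$, where the odds of $q$ are $\Gamma$ times those of $p$. Its bias is

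$$
(q-p)(Hy-Ly)=\frac{(\Gamma-1)(Hy-Ly)}{1/p+\Gamma/(1-p)}. \tag{13}
$$

For $r\in\mathcal K$ and all $h,l$, constraint (3) and the Cauchy–Schwarz inequality give

$$
(\Gamma-1)(h-l)\le\{r(h)+\sqrt\Gamma r(l)\}^2\le\{p\,r(h)^2+(1-p)r(l)^2\}\Big(\frac1p+\frac\Gamma{1-p}\Big). \tag{14}
$$

Integrating over $H\otimes L$ bounds (13) by $Pr^2$.

Conversely, suppose $Pg\ge b(P)$ for all $P$. Point masses give $g\ge0$. A two-point law on $h>l$ with odds $o=p/(1-p)$ gives

$$
(\Gamma-1)(h-l)\le g(h)+\Gamma g(l)+\Gamma o\,g(h)+g(l)/o .
$$

The infimum of the right side over $o>0$ is $\{\sqrt{g(h)}+\sqrt{\Gamma g(l)}\}^2$, which proves (3) for $r=\sqrt g$. This direction uses only laws supported on $\{h,l\}$. ∎

### A.2. Proof of Theorem 1

Call the supremum $\tilde B(P)$. It is concave, and $\tilde B\le B$ by Lemma 1.

Suppose first that $P$ has finite support $D$. Then $P$ is in the relative interior of the simplex of laws on $D$, so $\tilde B$ has a supporting hyperplane there. That is, some $g:D\to\mathbb R$ satisfies $Pg=\tilde B(P)$ and $Qg\ge\tilde B(Q)\ge b(Q)$ for every law $Q$ on $D$. By A.1, $r=\sqrt g$ satisfies (3) on $D$. Setting $r=\sqrt{\Gamma-1}$ off $D$ gives an element of $\mathcal K$. Hence $B(P)=\tilde B(P)$.

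For general $P$, let $y^\varepsilon$ be $y$ rounded up to the grid $\{0,\varepsilon,\dots,1\}$, and let $Q^\varepsilon$ denote the rounded version of a law $Q$. Rounding raises both the mean and the expectile by between $0$ and $\varepsilon$. Thus $|b(Q^\varepsilon)-b(Q)|\le\varepsilon$.

If $r\in\mathcal K$, Lemma 1 now shows that $\sqrt{r(y^\varepsilon)^2+\varepsilon}$ is in $\mathcal K$. Hence $B(P)\le B(P^\varepsilon)+\varepsilon$. Also, any mixture representation of $P^\varepsilon$ lifts to one of $P$, by giving every component the conditional law of $P$ within each grid cell. Therefore

$$
B(P)\le B(P^\varepsilon)+\varepsilon=\tilde B(P^\varepsilon)+\varepsilon\le\tilde B(P)+2\varepsilon .
$$

Let $\varepsilon\to0$. The same inequalities give $|B(P^\varepsilon)-B(P)|\le\varepsilon$. ∎

### A.3. Proof of Proposition 1

*Part 1.* The function $r^2=(\Gamma-1)\{(y-\theta)_++(\theta-y)_+/\Gamma\}$ is feasible, because the square root is subadditive. Hence $B\le m_\Gamma$.

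Choose $\theta$ and $u\in[0,1]$ with $u=1$ above $\theta$, $u=0$ below $\theta$ and $Pu=1/(1+\Gamma)$. For $w=1+(\Gamma-1)u$ we have $Pw=2\Gamma/(1+\Gamma)$. The bias of this tilt is

$$
P[(w/Pw-1)(y-\theta)]=Pr^2/2 .
$$

Hence $m_\Gamma\le2b$.

For sharpness, let $P$ put mass $\varepsilon$ at $1$, mass $\Gamma\varepsilon$ at $0$, and the rest at $\frac12$. Its expectile is $\frac12$, so $b(P)=(\Gamma-1)\varepsilon/2$. It is an equal mixture of a law on $\{\frac12,1\}$ and a law on $\{0,\frac12\}$. By (13), each has bias $(\Gamma-1)\varepsilon+O(\varepsilon^2)$. Thus $B/b\to2$.

*Part 2.* On laws supported by two fixed points, $b$ is a multiple of the concave function $\Gamma p/(1+(\Gamma-1)p)-p$. Theorem 1 then gives $B=b$.

Conversely, let $P$ be nondegenerate with $B(P)=b(P)$. In A.1 take $u=1\{y>\theta(P)\}$, so that $0<p<1$, and take the minimizer $r$ from Lemma 2. Both inequalities in (14) must be equalities for $H\otimes L$-almost every $(h,l)$.

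Equality in the second gives $\sqrt\Gamma\,p\,r(h)=(1-p)r(l)$. Since $h$ and $l$ are independent, $r(h)$ and $r(l)$ are almost surely constant. Equality in the first then makes $h-l$ constant. So $H$ and $L$ are point masses.

*Part 3.* We have $Z(h)+\sqrt\Gamma Z(l)\ge h-l$. By the arithmetic–geometric mean inequality, $r=a_0+a_1Z$ satisfies (3) whenever $a_0,a_1>0$ and $4a_0a_1=\sqrt\Gamma-1$. Minimizing $a_0^2+2a_0a_1PZ+a_1^2PZ^2$ under this constraint gives (5). ∎

### A.4. Proof of Lemma 2

Truncating $r$ at $\sqrt{\Gamma-1}$ preserves (3). So does replacing $r$ by the smaller function

$$
\max\Big\{\inf_{h\ge y}r(h),\ \inf_{l\le y}r(l)\Big\},
$$

because the right side of (3) increases in $h$ and decreases in $l$. We may therefore minimize over $\mathcal K_0$. Helly's selection theorem, applied to the two monotone parts, and bounded convergence give a minimizer. Inequality (7) is the projection inequality for the convex set $\mathcal K$ in $L_2(P)$.

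For (8), write $r=r_P$, $s=r_Q$ and $D=P(s^2-r^2)+Q(r^2-s^2)$. By (7), both summands are nonnegative and $D\ge(P+Q)(s-r)^2$. By the Cauchy–Schwarz inequality,

$$
D\le2\sqrt{\Gamma-1}\int|s-r|\,|dP-dQ|\le2\sqrt{(\Gamma-1)\,D\,d(P,Q)} .
$$

Hence $D\le4(\Gamma-1)d(P,Q)$, which proves (8). ∎

We record two consequences. First, truncation gives

$$
|B(P)-B(Q)|\le(\Gamma-1)\,{\rm TV}(P,Q). \tag{15}
$$

Second, minimizers can be chosen measurably in $x$. By A.2, the infimum in (4) can be taken over a countable family: feasible rational-valued step functions on grids, truncated at $\sqrt{\Gamma-1}$. Let $r_k(x,\cdot)$ be the first member whose objective is within $2^{-k}$ of $B(P_x)$. By (7), $r_k(x,\cdot)$ converges $P_x$-almost surely to the minimizer. So $\limsup_kr_k$ is jointly measurable and optimal, and it satisfies (3) everywhere.

### A.5. Proof of Theorem 2

Call a law $G$ of $(V,A,X,Y)$ an *extension* of $O$ if:

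- $V$ is uniform on $(0,1)$ and independent of $(A,X)$;
- $\mathcal R(\Gamma)$ holds with covariates $(X,V)$;
- $(A,X,AY)$ has law $O$.

*Step 1: the means of extensions are dense in the honest region.* Fix $\delta>0$. By Theorem 1, each $P_x$ has a finite representation $\sum_k\pi_k(x)P_{x,k}$ with

$$
\sum_k\pi_k(x)b(P_{x,k})\ge B(P_x)-\delta .
$$

A Borel optimization problem on standard Borel spaces has universally measurable $\delta$-optimal selections (Bertsekas and Shreve, 1978, Proposition 7.50). So the representation can be chosen Borel in $x$ outside a null set.

Use $V$ to select label $k$ with probability $\pi_k(x)$. Give respondents the law $P_{x,k}$, and give nonrespondents its optimal tilt. By (1), this extension has mean between $\bar\mu^+-\delta$ and $\bar\mu^+$.

The lower endpoint is symmetric. A mixture of two extensions is again an extension, after encoding the mixing coin in $V$. This proves the claim.

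*Step 2: hiding $V$ in $X$.* Fix an extension $G$. Draw independent uniform variables $v_j$, one for each cell. Let $F_v$ have the given law of $(A,X)$. For $x$ in cell $j$, let it use the conditional law of $Y$ under $G$ given $(V,A,X)=(v_j,a,x)$.

Each $F_v$ satisfies $\mathcal R(\Gamma)$ with covariate $X$ alone. Its mean $\mu(F_v)$ is a sum of independent terms with values in $[0,p_j]$. It has expectation $\mu(G)$ and variance at most $c/4$.

Now draw $v$, and then draw $n$ observations from $F_v$. Given any covariates that lie in distinct cells, the labels attached to the observations are independent and uniform. So the law of the observed sample is within $n^2c/2$ of $O^n$ in total variation. Averaging the coverage guarantee over $v$ and using Chebyshev's inequality,

$$
1-\alpha\le\Pr{}_O\{L-\varepsilon\le\mu(G)\le U+\varepsilon\}+\frac{n^2c}2+\frac c{4\varepsilon^2}.
$$

Let $\mu(G)\to t$. The interval is closed, so the reverse Fatou lemma gives (6). For nonatomic $X$, let $c\to0$ and then $\varepsilon\to0$. ∎

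### A.6. Proof of Corollary 1

In part 1, Proposition 1 gives $\bar\mu^+>\mu^+$. By Theorem 2, the worst-case coverage is at most $\Pr_O(U_n\ge\bar\mu^+)$, which tends to zero.

For part 2, the observed-data laws with the given marginal form a complete metric space under total variation. Both $\mu^+$ and $\bar\mu^+$ are continuous on it. Fix $\alpha'\in(\alpha,1)$ and put

$$
\mathcal C_N=\{O:\ \Pr{}_O(U_n\ge\mu^+(O))\ge1-\alpha'\text{ for all }n\ge N\}.
$$

These sets are closed. They cover the space, because $\mu^+(O)$ is the mean of some law in the model. By Baire's theorem, the union of their interiors is dense.

The open set $\{\bar\mu^+>\mu^+\}$ is also dense, as one sees by mixing each $P_x$ with a small uniform component. Let $O$ lie in both open sets, with a ball of radius $\delta<1$ around $O$ contained in $\mathcal C_N$.

Take an extension with mean greater than $\mu^+(O)$. Mix it, with weight $\delta/2$, with the law that attains $\mu^+(O)$ and ignores $V$. The resulting extension $G$ has $\mu(G)>\mu^+(O)$.

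In Step 2 of A.5, the observed law of $F_v$ differs from $O$ only on cells whose total probability tends to $\delta/2$ in probability as $c\to0$. It therefore belongs to $\mathcal C_N$ with probability tending to one. The argument of Step 2 gives $\Pr_O(U_n\ge\mu(G))\ge1-\alpha'$ for all $n\ge N$. So $U_n$ does not converge to $\mu^+(O)$. ∎

### A.7. Proof of Theorem 3

It suffices to argue along an arbitrary sequence of laws in $\mathcal M$. Let $O_n$ be the empirical law and $O_n^*$ the law of a bootstrap resample. Let $R$ stand for either, and let $\beta_R$ be its logistic estimate. Probabilities refer jointly to the sample and the resample. For bounded $f$,

$$
E\{(R-O)f\}^2\le2\|f\|_\infty^2/n. \tag{16}
$$

*Step 1: smooth statistics.* The logistic log likelihood is concave and has uniformly bounded third derivatives. Its information $J$ is uniformly positive definite on $\mathcal M$. By (16) and Taylor expansion, $\beta_R$ exists with probability tending to one and

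$$
\beta_R-\beta_0=J^{-1}R[(A-e(X))X]+o_P(n^{-1/2}).
$$

Consider a statistic $W(R)=\varphi(R\psi(\cdot,\beta_R))$. Suppose the vector $\psi$ and its first two derivatives in $\beta$ are uniformly bounded. Suppose also that $\varphi$ has bounded first and second derivatives in a fixed neighbourhood of $O\psi(\cdot,\beta_0)$. Another Taylor expansion gives

$$
W(R)=W(O)+R\iota+o_P(n^{-1/2}), \tag{17}
$$

where $\iota$ is uniformly bounded and $O\iota=0$. In particular,

$$
W(O_n^*)-W(O_n)=(O_n^*-O_n)\iota+o_P(n^{-1/2}).
$$

Pass to a subsequence on which $O\iota^2\to\sigma^2$. By the Lindeberg theorem, the conditional law of $\sqrt n\{W(O_n^*)-W(O_n)\}$ converges in probability to $N(0,\sigma^2)$. This includes the case $\sigma=0$. The bootstrap quantile is therefore

$$
W(O)+O_n\iota+z_\alpha\sigma/\sqrt n+o_P(n^{-1/2}).
$$

This conclusion uses only (17). It thus holds for any statistic that differs from $W(R)$ by $o_P(n^{-1/2})$ for both choices of $R$.

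*Step 2: the minimizer may be held fixed.* Fix a stratum $S$, write $M=M_S$, and put

$$
M_Rf=R[A\exp(-\beta_R'X)1_S(X)f(Y)].
$$

The value of (9) is $B(M_R)$. Indeed, tied outcomes may share their smallest $r_i$, and $r$ extends off the sample as in A.2.

Let $\hat r,r\in\mathcal K_0$ be minimizers for $M_R$ and $M$, and put $f=\hat r^2-r^2$. By (7),

$$
\{M_Rr^2-B(M_R)\}+M(\hat r-r)^2\le(M-M_R)f. \tag{18}
$$

Both terms on the left are nonnegative. We show that the right side is $o_P(n^{-1/2})$.

We use two results of van der Vaart and Wellner (1996).

- By their Theorem 2.7.5, monotone functions into $[0,1]$ have $L_2(Q)$ bracketing entropy $O(1/\varepsilon)$, uniformly in $Q$.
- Their Lemma 3.4.2 concerns a uniformly bounded class with $L_2(Q)$ radius below $\delta$ and bracketing integral $I_\delta$. It bounds the expected supremum of the empirical process by a constant times $I_\delta+I_\delta^2/(\delta^2\sqrt n)$.

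Let $\mathcal G$ consist of a fixed bounded nonnegative function of $(A,X)$ multiplied by functions of $Y$ with uniformly bounded size and variation. Then $I_\delta\lesssim\sqrt\delta$. For every law $Q$, its empirical law $Q_n$, and bounded $\delta$,

$$
E\sup_{g\in\mathcal G:\ Qg^2<\delta^2}\sqrt n\,|(Q_n-Q)g|\lesssim\sqrt\delta+\frac1{\delta\sqrt n}. \tag{19}
$$

We apply (19) with $Q=O$ and, conditionally on the sample, with $Q=O_n$. The functions $f$, $|f|$ and $f^2$ all have uniformly bounded variation.

Taking $\delta$ constant gives $(M-M_R)f=O_P(n^{-1/2})$. By (18), and because the weights are bounded below, $O[A1_Sf^2]=O_P(n^{-1/2})$. A second use of (19) gives $O_n[A1_Sf^2]=O_P(n^{-1/2})$ and $R[A1_S|f|]=o_P(1)$. Finally,

$$
|(M-M_R)f|\le\big|(R-O)[A\exp(-\beta_0'X)1_Sf]\big|+O_P(n^{-1/2})\,R[A1_S|f|].
$$

The first term is $o_P(n^{-1/2})$ by (19) with $\delta=n^{-1/5}$. The second is $o_P(n^{-1/2})$ as well.

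Hence $B(M_R)=M_Rr^2+o_P(n^{-1/2})$. With $r$ fixed in each stratum, our statistic has the form treated in Step 1. This proves (10).

*Step 3: consequences.* Fix $\varepsilon>0$. If $\sigma_F\to\sigma>0$ along a subsequence, (10) gives $\Pr(U_n\ge\mu^+_{\mathcal S})\to1-\alpha$. If $\sigma_F\to0$, it gives $\Pr(U_n+\varepsilon/\sqrt n\ge\mu^+_{\mathcal S})\to1$. So $U_n+\varepsilon/\sqrt n$ is honest for every $\varepsilon$. A diagonal argument supplies $\varepsilon_n\to0$.

For part 2, first round the outcomes to a fixed grid. Apply martingale convergence under the covariate law weighted by $1-e(x)$. The normalized measure $M_S^\varepsilon$ of the stratum containing $x$ converges to $P_x^\varepsilon$ in total variation for almost every $x$. By (15), the homogeneity of $B$ and the rounding bound in A.2, $\mu^+_{\mathcal S}\to\bar\mu^+$.

For each fixed partition, both honesty and the convergence $U_n-\mu^+_{\mathcal S}\to0$ are uniform over $\mathcal M$. A diagonal argument therefore gives a single refinement schedule that preserves both. ∎

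### A.8. Proof of Theorem 4

*Part 1.* Condition on the pilot sample. The average of (11) is a smooth statistic in the sense of A.7, Step 1, with bounds that do not depend on the fit. Its population value is

$$
\mu_{\rm MAR}+E\big[(1-e(X))\,P_X\hat r(X,\cdot)^2\big]\ \ge\ \bar\mu^+ . \tag{20}
$$

Honesty follows as in Step 3.

*Part 2.* By (8), the gap in (20) is at most $4(\Gamma-1)E_Xd(\hat P_X,P_X)=o_P(n^{-1/2})$. By (8) and (15), $\hat r,\hat m,\hat\nu$ converge in $L_2$ to $r,m,\nu$.

At these limits, the derivative in $\beta$ of the last term of (11) has mean zero. The derivative of the other terms has mean $-E[e(1-e)\nu X]$. So the influence function in (17) converges in $L_2$ to the function $\iota$ of Section 4.5. The claim follows from Step 1.

*Part 3.* Define $O_t$ by making three changes to $O$:

- multiply the law of $X$ by $1+t\iota_X$;
- multiply $P_x$ by $1+t\iota_Y$, giving $P_{x,t}$;
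- replace $\beta_0$ by $\beta_0+t\eta$.

For small $t$, the conditions on $(A,X)$ in $\mathcal M$ still hold. The score at $t=0$ is $\iota$, whose three components are orthogonal.

By (8), $B(P_{x,t})=P_{x,t}\,r(x,\cdot)^2+O(t^2)$ uniformly in $x$. Hence

$$
\bar\mu^+(O_t)=\bar\mu^+(O)+t\{E\iota_X^2+E[A\iota_Y^2]+\eta'J\eta\}+O(t^2)=\bar\mu^+(O)+t\sigma^2+O(t^2).
$$

Take $s'>s$ and $t_n=s'/(\sigma^2\sqrt n)$. By honesty and Theorem 2, rejecting $O_{t_n}$ when $U_n'<\bar\mu^+(O_{t_n})$ is a test of asymptotic level $\alpha$.

The submodel is locally asymptotically normal, and its log likelihood ratio has limiting variance $(s'/\sigma)^2$. By the Neyman–Pearson lemma, the limiting power against $O$ is at most $\Phi(s'/\sigma-z_\alpha)$. For large $n$, the rejection event contains $\{\sqrt n(U_n'-\bar\mu^+(O))\le s\}$. Let $s'\downarrow s$. ∎

### A.9. Proof of Theorem 5

*Armwise version.* Use the construction in A.5 for each arm, with independent labels encoded in $V$. Tilt $Y(1)$ upward and $Y(0)$ downward, and make them independent given $(V,A,X)$. The resulting extensions have effects approaching $\bar\Delta^+_{\rm arm}$. Step 2 of A.5 applies with the variance bound $c$ in place of $c/4$, which proves part 1.

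Subtracting the expansions (17) for the two arms proves part 2.

*Common-confounder version.* Fix $x$. As in A.1, the model holds exactly when the laws of $(Y(1),Y(0))$ among treated and controls are

$$
pH+(1-p)L\qquad\text{and}\qquad qH+(1-q)L,
$$

where $H,L$ are laws on $[0,1]^2$ and the odds of $q$ are $\Gamma$ times those of $p$. The conditional effect exceeds $P_1y-P_0y$ by

$$
(q-p)\,(H-L)\big[(1-e)y_1+ey_0\big]. \tag{21}
$$

Let $b_c(P_1,P_0;e)$ be the supremum of (21) given the observed marginals.

By integration over $H\otimes L$, the bound $P_1g_1+P_0g_0\ge b_c(P_1,P_0;e)$ holds for all pairs of laws if and only if $P_1g_1+P_0g_0$ dominates (21) whenever $H$ and $L$ are point masses. Taking $H=L$ gives $\inf g_1+\inf g_0\ge0$. After moving a constant between the two functions, we may assume $g_1,g_0\ge0$.

Put $o=p/(1-p)$ and multiply the point-mass inequality by $(1+o)(1+\Gamma o)/o$. The result is (12), with its square-root term replaced by

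$$
\Gamma o\{g_1(h_1)+g_0(h_0)\}+\{g_1(l_1)+g_0(l_0)\}/o .
$$

Taking the infimum over $o$ gives exactly (12). This is the analogue of Lemma 1.

We now repeat A.2 on a product of two simplices. Two facts are needed.

- Constraint (12) holds as soon as one of its four function values is at least $\Gamma-1$. So feasible functions can be extended off a finite support, and they can be truncated at $\Gamma-1$.
- Rounding changes $b_c$ by at most $\varepsilon$. Indeed, rounding $H$ and $L$ changes (21) by at most $\varepsilon$. Conversely, rounded laws lift by drawing each $y_a$ from $P_a$ conditioned on its grid cell.

It follows that $C$ is the supremum of $\sum_k\pi_kb_c(P_{1,k},P_{0,k};e)$ over representations $P_a=\sum_k\pi_kP_{a,k}$ with the same weights in both arms. Because the weights agree, the label can be generated by a $V$ independent of $(A,X)$. The argument of A.5 then proves part 1.

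For part 3, fit $\hat P_{a,x}$ and a logistic propensity score $\tilde e$ on a pilot sample of size $n_0\to\infty$, with $n_0=o(n)$. Choose measurable $g_a(x,\cdot)\in[0,\Gamma-1]$ that are feasible and within $1/n$ of optimal for $C(\hat P_{1,x},\hat P_{0,x};\tilde e(x))$. Step functions suffice, by the rounding argument.

Replacing $e$ by $\tilde e$ changes (21) by at most $2|e-\tilde e|$. Therefore

$$
\Delta\le E\Big[\frac{A\{Y+g_1(X,Y)\}}{e(X)}-\frac{(1-A)\{Y-g_0(X,Y)\}}{1-e(X)}\Big]+2E|e(X)-\tilde e(X)| .
$$

The last term is $O_P(n_0^{-1/2})$ uniformly over the model. On the remaining sample, form the percentile bootstrap limit for the first expectation and add $n_0^{-1/3}$. By A.7, Step 1, this limit is honest.

Finally, $C$ is Lipschitz in $e$, and truncation makes it Lipschitz in each law under total variation. So the first expectation converges to $\bar\Delta^+_{\rm com}$ when the pilot laws are consistent. ∎
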